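\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\sI}{\mathsf{I}}
\newcommand{\sB}{\mathsf{B}}
\newcommand{\sD}{\mathsf{D}}

\title{The Stabilization Threshold of Sensor-Side Scheduling with Carrier Sensing under Denial-of-Service Attacks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how much resilience against Denial-of-Service (DoS) attacks is gained when the sensor, rather than the controller, schedules the transmissions for a linear Gaussian plant of any dimension. The receiver reliably acknowledges each slot as idle, busy or delivered, and never takes a transmission for an idle slot. An attacker with finitely many attack levels and an average energy budget can destroy packets and make silent slots look busy. Assuming that the sensor and the controller share a secret key and know a bound on the attack bursts, we determine the minimax growth rate of the mean-square state, in the worst case over that bound. This gives the stabilization threshold, except on its boundary. An attacker that knows the entire noise realization does no better than one that sees only its own energy consumption. For an unlimited attacker that lowers the delivery probability to $\lambda_a$, and a receiver that always recognizes silence, the condition is $\phi_s<1+(1-\lambda_a)^{-s/2}$ for every real $s$ between $1$ and the number of unstable modes. Here $\phi_s$ interpolates the products of the largest eigenvalue moduli. No finite set of values of $s$ suffices. Scheduling by the controller gives the same condition without the term $1$, and so does a receiver that cannot tell silence from loss.
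\end{abstract}

\section{Introduction}

A control loop closed over a wireless link can be opened by anyone who can jam that link. If the plant is unstable, the first question about such a Denial-of-Service (DoS) attack is whether any design keeps the state bounded. Only then can control performance be traded against communication cost.

Game theory is a common way to study this tradeoff \cite{li2017,lu2021}. Lu and Quevedo \cite{lu2021} considered a controller that schedules the transmissions of a smart sensor, and an attacker that overhears the acknowledgments and can lower the delivery probability to $\lambda_a$. They proved that control and scheduling can then be designed separately. Their infinite-horizon game has a finite value under the classical packet-loss condition \cite{gupta2007}
\begin{equation}\label{classical}
|\sigma_1|^2(1-\lambda_a)<1,
\end{equation}
where $|\sigma_1|$ is the spectral radius of the plant. They noted that estimation becomes nonlinear if the sensor schedules, since the schedule then carries information about the state. They left this case open, with the expectation that it would improve security.

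In this work we determine by how much it improves stabilizability. The answer depends on what the receiver learns from a slot without a packet. We give it a carrier sensor, which reports the slot as idle or busy, and we let the attacker forge busy slots. Let $\sigma_1,\dots,\sigma_d$ be the eigenvalues on or outside the unit circle, in order of decreasing modulus, and put
\begin{equation}\label{phi}
\phi_s=\prod_{i=1}^{d}|\sigma_i|^{\min\{1,(s-i+1)_+\}},\qquad 1\le s\le d,
\end{equation}
where $t_+=\max\{t,0\}$. Thus $\phi_j=|\sigma_1\cdots\sigma_j|$ for integer $j$, and $\log\phi_s$ is linear in between. In the simplest case the attacker can always attack, but silence is always recognized. The threshold is then
\begin{equation}\label{simple}
\phi_s<1+(1-\lambda_a)^{-s/2}\qquad\text{for all real } s\in[1,d].
\end{equation}
Deleting the term $1$ gives back \eqref{classical}. Our main theorem also covers forged busy slots, several attack levels, reactive jamming and energy budgets.

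To date, stability under budget-limited DoS has mainly been studied through the packets that get through \cite{depersis2015,cetinkaya2017,feng2018}. The information in event times has been quantified for links with delay \cite{khojasteh2020}, and packet-loss detection has been used in scheduler design \cite{soleymani2024}, in both cases without a jammer. Games between a scheduling sensor and a jammer have been solved for one-shot estimation \cite{zhang2023}. The closest results come from information theory. Sahai and Mitter \cite{sahaimitter} reduced moment stabilization over a fixed noisy channel to anytime communication. Sahai \cite{sahai2008} showed that Gallager's function gives an achievable anytime exponent when the channel has positive zero-error capacity. For a scalar plant and long packets, his exponent leads to \eqref{simple}. Our link, however, is chosen by an adversary, and it has no zero-error capacity once every slot can look busy. For vector plants over links with random rates, Minero \emph{et al.}\ \cite{minero2009} gave finitely many necessary volume inequalities, and sufficient conditions that do not match them in general.

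Our proofs combine several known tools. The converse uses the dual form of Gallager's function \cite{gallager1968,csiszar1995} and an integral estimate of the kind that Falconer \cite{falconer1988} introduced for self-affine sets; $\phi_s$ is the eigenvalue version of his singular value function. The attacker manages its energy with a virtual queue \cite{neely2010}. The design uses list reduction with feedback \cite{ahlswede1973,bunte2014} and a zooming quantizer \cite{brockett2000,nair2004}. We add two ingredients. The first is a zero-error test that finishes the list reduction fast enough against every attacker. The second is a Lyapunov function that selects the real parameter $s$ online.

This paper makes three contributions. (1) For a receiver that never misses a transmission, reliable acknowledgments and a shared secret key, we determine the minimax growth rate of $\E|x_k|^2$, in the worst case over the attacker's burst allowance. This gives the stabilization threshold up to its boundary, with no restriction on the structure of the design. (2) We show that overhearing acknowledgments, or even knowing all plant noise in advance, does not change this rate. (3) We give explicit formulas for the standard attack models, and show that a continuum of inequalities is needed already for two unstable modes.

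Section \ref{sec2} describes the model, and Section \ref{sec3} states the results. Section \ref{sec4} constructs the attack and Section \ref{sec5} the design. Section \ref{sec6} gives examples, and Section \ref{sec7} concludes.

\section{Problem formulation}\label{sec2}

\subsection{System model}
The plant is
\begin{equation}
x_{k+1}=Ax_k+Bu_k+w_k,\qquad y_k=Cx_k+v_k .
\end{equation}
The vectors $x_0,w_k,v_k$, which we call the \emph{plant noise}, are independent zero-mean Gaussian. The covariances of $w_k$ and $v_k$ are $\Sigma_w>0$ and $\Sigma_v>0$. The pair $(A,B)$ is stabilizable and $(A,C)$ is detectable. Counted with algebraic multiplicity, $A$ has $d\ge1$ eigenvalues with $|\sigma_1|\ge\dots\ge|\sigma_d|\ge1$, and all others lie inside the unit circle.

In slot $k$ the sensor stays silent ($\nu_k=0$) or transmits ($\nu_k=1$). The attacker chooses a level $a_k$ from a finite set $\mathcal A$. The receiver observes $z_k\in\{\sI,\sB,\sD\}$, meaning idle, busy or delivered. Given the past, the plant noise, $a_k=a$ and $\nu_k=\nu$, the law $P_a(\cdot\mid\nu)$ of $z_k$ is
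\begin{equation}\label{link}
P_a(\sI\mid0)=1-r_a,\quad P_a(\sB\mid0)=r_a,\quad P_a(\sB\mid1)=q_a,\quad P_a(\sD\mid1)=1-q_a .
\end{equation}
So $q_a$ is the probability of losing a packet, and $r_a$ is the probability that a silent slot looks busy. A delivered packet may have arbitrary content. The value $z_k$ is acknowledged to the sensor without error. The model of \cite{lu2021} has two levels, with $q_0=1-\lambda$, $q_1=1-\lambda_a$ and $r_0=r_1=1$.

\subsection{Designs and state estimation}
The sensor and the controller share a random key that is independent of the plant noise and unknown to the attacker. In the architecture of \cite{lu2021}, the command link from the controller to the sensor could carry it. A \emph{design} consists of arbitrary measurable rules of the following form.
\begin{itemize}
\item The sensor chooses $\nu_k$ and the packet from $y_0,\dots,y_k$, $z_0,\dots,z_{k-1}$ and the key.
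\item The controller chooses $u_k$ from $z_0,\dots,z_k$, the delivered packets and the key.
\end{itemize}
A design is \emph{controller-scheduled} if $\nu_k$ depends only on what the controller knows before slot $k$.

The sensor can reconstruct the inputs, so it can run the Kalman filter
\begin{equation}\label{kf}
\hat x^s_0=\xi_0,\qquad \hat x^s_{k}=A\hat x^s_{k-1}+Bu_{k-1}+\xi_k .
\end{equation}
The corrections $\xi_k$ and the errors $x_k-\hat x_k^s$ are linear functions of the plant noise alone. Their covariances are bounded in $k$, and the $\xi_k$ are independent.

\subsection{Model of the adversary}
Level $a$ consumes energy $c_a(\nu)$, where $0\le c_a(0)\le c_a(1)$. An ordinary jammer has $c_a(0)=c_a(1)$. A reactive jammer, which fires only on sensing a packet, has $c_a(0)<c_a(1)$. There is a passive level $0$ with $c_0(0)=c_0(1)=0$ and $q_0>0$. Fix an average budget $\delta>0$. In the spirit of \cite{depersis2015,cetinkaya2017}, a \emph{$\kappa$-attack} is a possibly randomized strategy that satisfies, along every history,
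\begin{equation}\label{budget}
\sum_{k=k_1}^{k_2-1}c_{a_k}(\nu_k)\le\kappa+\delta\,(k_2-k_1)\qquad\text{for all } k_1<k_2 .
\end{equation}
We call $\kappa\ge0$ the burst allowance. If $\delta\ge\max_ac_a(1)$, the constraint is void and the attacker is \emph{unlimited}.

We consider two extremes of information. A \emph{blind} attack uses only its own random seed and the record of the energy it has spent. An \emph{informed} attack may also use the whole plant noise, including its future, and all earlier schedules, packets, inputs and acknowledgments. Only the key is hidden from it. The attacker of \cite{lu2021} lies between the two.

\section{The stabilization game}\label{sec3}

\subsection{The critical rate}
For $s\in[1,d]$ we always write
\[
\rho=\frac2s,\qquad \alpha=\frac1{1+\rho}=\frac{s}{s+2},
\]
and we abbreviate $\bar\beta=1-\beta$ and $\bar h=1-h$. For a triple $\tau=(\iota,r,q)$ of nonnegative numbers define
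\begin{equation}\label{G}
G_s(\tau)=\min_{0\le\beta\le1}\Big\{\beta^{1/\alpha}\iota+\big(\beta r^\alpha+\bar\beta q^\alpha\big)^{1/\alpha}\Big\}.
\end{equation}
For $\tau=(1-r_a,r_a,q_a)$ this is Gallager's sum for the link \eqref{link} without the output $\sD$, and $\beta$ is the probability of silence. The function $G_s$ is homogeneous of degree one and nondecreasing in each entry.

The budget enters through an energy price $\mu\ge0$. Put $\omega_a(\nu)=\ee^{\mu(\delta-c_a(\nu))}$, and let $\mathcal K_\mu$ be the convex hull of the triples
\[
\tau_a^\mu=\big(\omega_a(0)(1-r_a),\ \omega_a(0)r_a,\ \omega_a(1)q_a\big),\qquad a\in\mathcal A .
\]
Since $c_a(0)\le c_a(1)$, every triple in $\mathcal K_\mu$ satisfies $\iota+r\ge q$. Define
\begin{equation}\label{Lambda}
\Gamma_s=\inf_{\mu\ge0}\ \max_{\tau\in\mathcal K_\mu}G_s(\tau),\qquad
\Lambda=\max_{1\le s\le d}\ \phi_s^{2/s}\,\Gamma_s .
\end{equation}
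We have $0<G_s(\tau_0^0)\le\Gamma_s\le1$. The maximum over $s$ is attained, because $\Gamma_s$ is an infimum of continuous functions of $s$.

\begin{lem}\label{lem1}
Fix $s\in[1,d]$ and $\mu\ge0$.
\begin{itemize}
\item[(a)] For each $\tau$ there is a probability distribution $Q$ on $\{\sI,\sB\}$ with
\[
\iota^\alpha Q(\sI)^{1-\alpha}+r^\alpha Q(\sB)^{1-\alpha}\ge G_s(\tau)^\alpha,\qquad q^\alpha Q(\sB)^{1-\alpha}\ge G_s(\tau)^\alpha .
\]
\item[(b)] For $\beta,h\in(0,1)$ let
\[
H_s(\beta,h;\tau)=\beta^{1+\rho}\iota+\beta^{1+\rho}h^{-\rho}r+\bar\beta^{1+\rho}\bar h^{-\rho}q .
\]
Then $G_s=\inf_{\beta,h}H_s$, so $G_s$ is concave. Moreover $\max_{\mathcal K_\mu}G_s=\inf_{\beta,h}\max_{\mathcal K_\mu}H_s$.
\item[(c)] If $\theta>\max_{\mathcal K_\mu}G_s$, there are a rational $\gamma\in(0,\frac12]$ and $t_0,t_1>0$ such that $t_0^{\gamma}t_1^{1-\gamma}\ge1$ and $\gamma t_0r+(1-\gamma)t_1q\le\theta$ on $\mathcal K_\mu$.
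\item[(d)] Let $\tau\in\mathcal K_\mu$. If $r\ge q$, then $G_s(\tau)=q$. If $r<q$, then
\[
G_s(\tau)^{-s/2}=q^{-s/2}+\iota^{-s/2}\big(1-(r/q)^{\alpha}\big)^{1+s/2}.
\]
\end{itemize}
\end{lem}
\begin{proof} See Appendix \ref{appA}. \end{proof}

\subsection{Value of the game}

\begin{thm}\label{main}
In the model of Section \ref{sec2}, the following hold.
\begin{itemize}
\item[(a)] Let $1<\Lambda'<\Lambda$. There are $\kappa$, $k_0$ and a blind $\kappa$-attack under which every design has $\E|x_k|^2\ge(\Lambda')^k$ for all $k\ge k_0$.
\item[(b)] Let $\Lambda'>\Lambda$ and $\kappa\ge0$. There are a design and a constant $M$ such that, under every informed $\kappa$-attack,
\[
\E\big(|x_k|^2+|u_k|^2\big)\le M\big(1+(\Lambda')^k\big)\qquad\text{for all } k .
\]
The design uses packets of fixed finite length, and $u_k=-F\hat x_k$ for an estimate $\hat x_k$ and any given $F$ that makes $A-BF$ stable. The bound remains valid if each lost packet is independently misreported as idle with a sufficiently small probability, which depends on the design.
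\end{itemize}
\end{thm}

Parts (a) and (b) are proved in Sections \ref{sec4} and \ref{sec5}. A passive attacker already forces $\E|x_k|^2\ge\operatorname{tr}\Sigma_w$ for $k\ge1$, so the theorem gives
\[
\sup_\kappa\ \inf_{\rm designs}\ \sup_{\kappa\text{-attacks}}\ \limsup_{k\to\infty}\big(\E|x_k|^2\big)^{1/k}=\max\{1,\Lambda\}.
\]
The value is the same for blind and informed attacks, and for either order of the two players. Consider also the average cost of \cite{lu2021}, which is a positive definite quadratic cost plus bounded communication and attack terms. If $\Lambda<1$, it can be kept finite for every $\kappa$. If $\Lambda>1$, one attack makes it infinite for all designs. We make no claim about boundedness when $\Lambda=1$.

\begin{cor}[Unlimited attacker]\label{cor1}
Suppose that the attacker is unlimited and that one level attains both $r=\max_ar_a$ and $q=\max_aq_a$. Put
\begin{equation}\label{Theta}
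\Theta_s=q^{-s/2}+(1-r)^{-s/2}\Big(1-(r/q)^{s/(s+2)}\Big)^{1+s/2}
\end{equation}
if $r<q$, and $\Theta_s=q^{-s/2}$ otherwise. Some design keeps $\E|x_k|^2$ bounded under all informed attacks if $\phi_s<\Theta_s$ for all $s\in[1,d]$. No design does so if $\phi_s>\Theta_s$ for some $s\in[1,d]$.
\end{cor}
\begin{proof}
All weights $\omega_a(\nu)$ are at least $1$, so $\mu=0$ is optimal in \eqref{Lambda}. The function $t\mapsto G_s(1-t,t,q)$ is concave on $[0,1]$, is at most $q$, and equals $q$ at $t=1$. It is therefore nondecreasing. Hence $\Gamma_s=G_s(1-r,r,q)$, which is $\Theta_s^{-2/s}$ by Lemma \ref{lem1}(d).
\end{proof}

Setting $r=0$ gives \eqref{simple}. To measure the gain from sensor-side scheduling, put $\bar q=\inf_{\mu\ge0}\max_a\omega_a(1)q_a$. For an unlimited attacker, $\bar q=\max_aq_a$.

\begin{cor}[Baseline]\label{cor2}
For controller-scheduled designs, the two growth bounds of Theorem \ref{main} hold with $\Lambda$ replaced by $\Lambda_c=|\sigma_1|^2\bar q$. If $r_a=1$ for all $a$, then $\Lambda=\Lambda_c$.
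\end{cor}
\begin{proof} See Appendix \ref{appB}. \end{proof}

With the receiver of \cite{lu2021}, therefore, no sensor-side schedule moves the threshold \eqref{classical}. With carrier sensing, the threshold moves even against a jammer that blots out every slot it attacks.

\begin{cor}[Duty-cycle attacker]\label{cor3}
Let $\mathcal A=\{0,1\}$, $r_0=0$, $q_0=q$, $r_1=q_1=1$, $c_1(0)=c_1(1)=1$ and $0<\delta<1$. Then $\bar q=q^{1-\delta}$, while
\begin{equation}\label{duty}
\Gamma_s=\inf_{0<\beta,h<1}\Big(\beta^{1+\rho}+q\,\frac{\bar\beta^{1+\rho}}{\bar h^{\rho}}\Big)^{1-\delta}\Big(\frac{\beta^{1+\rho}}{h^{\rho}}+\frac{\bar\beta^{1+\rho}}{\bar h^{\rho}}\Big)^{\delta}<q^{1-\delta}.
\end{equation}
In particular $\Lambda<\Lambda_c$.
\end{cor}
\begin{proof}
For $0<X_0\le X_1$ we have $\inf_{\mu\ge0}\max\{\ee^{\mu\delta}X_0,\ee^{-\mu(1-\delta)}X_1\}=X_0^{1-\delta}X_1^\delta$. This gives $\bar q$, and with Lemma \ref{lem1}(b) it gives the formula for $\Gamma_s$. For $h=\beta$ the second bracket equals $1$. The first equals $\beta^{1+\rho}+q\bar\beta$, which is below $q$ for small $\beta$. Finally, $\phi_s^{2/s}\le|\sigma_1|^2$.
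\end{proof}

\section{Construction of the attack}\label{sec4}

In this section we prove Theorem \ref{main}(a). The attacker randomizes its level, using an energy price proportional to its current energy debt. Fix $s$ attaining the maximum in \eqref{Lambda}, and put $\bar c=\max\{\delta,\max_ac_a(1)\}$.

\paragraph{Step 1: the attack.}
For each $\mu\ge0$ choose a distribution $\pi_\mu$ on $\mathcal A$ such that $\tau^\mu=\sum_a\pi_\mu(a)\tau^\mu_a$ satisfies $G_s(\tau^\mu)\ge\Gamma_s$. Since $G_s(\tau_0^\mu)=\ee^{\mu\delta}G_s(\tau_0^0)\to\infty$, we may let $\pi_\mu$ be the point mass at level $0$ for all $\mu$ above some $\mu_*$.

Divide time into blocks of $\ell$ slots and set $Z_0=0$. In block $j$ the attacker draws its levels independently from $\pi_{\mu_j}$, where $\mu_j=Z_j/\ell^2$. It then updates
\[
\Delta_j=\sum_{i\in\text{block }j}\big(c_{a_i}(\nu_i)-\delta\big),\qquad Z_{j+1}=(Z_j+\Delta_j)_+ .
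\]
This attack is blind. We have $|\Delta_j|\le\bar c\ell$, and $\Delta_j<0$ when $Z_j>\mu_*\ell^2$. Hence $Z_j\le\mu_*\ell^2+\bar c\ell$ for all $j$. Also $\Delta_i+\dots+\Delta_j\le Z_{j+1}$. So \eqref{budget} holds with $\kappa=\mu_*\ell^2+3\bar c\ell$. Summing $Z_{j+1}^2\le Z_j^2+2Z_j\Delta_j+\Delta_j^2$ gives, for every $J$,
\begin{equation}\label{price}
\sum_{j<J}\mu_j\Delta_j\ge-J\bar c^2/2 .
\end{equation}

\paragraph{Step 2: histories without a delivery.}
Fix a design and a time $k\ge1$, and let $J=\lceil k/\ell\rceil$. In the analysis we cut the last block at slot $k-1$; inequality \eqref{price} still holds. Condition on the key and on all plant noise except $w_0$. Then $\nu_i$ is a function of $w_0$ and $z_0,\dots,z_{i-1}$.

A \emph{transcript} $T$ consists of outputs $z_0,\dots,z_{k-1}\in\{\sI,\sB\}$ and values $\Delta_0,\dots,\Delta_{J-1}$. Let $p(T\mid w_0)$ be its probability. No packet is delivered along $T$, so $T$ determines the inputs, and
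\begin{equation}\label{affine}
x_k=A^{k-1}w_0-\bar x(T)
\end{equation}
for a vector $\bar x(T)$ that does not depend on $w_0$.

Each $\Delta_j$ takes at most $N=(\ell+1)^{2|\mathcal A|}$ values. Let $Q_\mu$ be the distribution given by Lemma \ref{lem1}(a) for $\tau^\mu$, and set
\[
Q(T)=N^{-J}\prod_{j<J}\ \prod_{i\in\text{block }j}Q_{\mu_j}(z_i).
\]
Since $\mu_j$ is determined by the earlier blocks, $\sum_TQ(T)\le1$.

Consider one block, of length $\ell'\le\ell$ and price $\mu$, given $w_0$ and the earlier part of $T$. Let $p(\mathbf z,\Delta)$ be the probability of its outputs $\mathbf z\in\{\sI,\sB\}^{\ell'}$ and its value $\Delta$. The levels are independent and $\mathbf z$ determines the schedule, so
\[
\sum_\Delta \ee^{-\mu\Delta}p(\mathbf z,\Delta)=\prod_iP^\mu(z_i\mid\nu_i),\qquad P^\mu(z\mid\nu)=\sum_a\pi_\mu(a)\,\omega_a(\nu)P_a(z\mid\nu).
\]
By Lemma \ref{lem1}(a), $\sum_{z\in\{\sI,\sB\}}P^\mu(z\mid\nu)^\alpha Q_\mu(z)^{1-\alpha}\ge\Gamma_s^\alpha$ for both values of $\nu$. We use the subadditivity of $t\mapsto t^\alpha$ and then sum over the slots from last to first. This gives
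\[
\sum_{\mathbf z,\Delta}\big(\ee^{-\mu\Delta}p(\mathbf z,\Delta)\big)^\alpha\prod_iQ_\mu(z_i)^{1-\alpha}\ \ge\ \sum_{\mathbf z}\prod_iP^\mu(z_i\mid\nu_i)^\alpha Q_\mu(z_i)^{1-\alpha}\ \ge\ \Gamma_s^{\alpha\ell'} .
\]
Now sum over the blocks from last to first, and remove the factors $\ee^{-\mu_j\Delta_j}$ by \eqref{price}. Since $1-\alpha=\alpha\rho$, we obtain for every $w_0$
\begin{equation}\label{hell}
\sum_Tp(T\mid w_0)^\alpha Q(T)^{1-\alpha}\ge\Big(\Gamma_s^{k}\big(\ee^{\bar c^2/2}N^{\rho}\big)^{-J}\Big)^{\alpha}.
\end{equation}

\paragraph{Step 3: the spread of the noise.}
Along its principal axes, $A^{k-1}w_0$ has independent Gaussian coordinates with standard deviations $\varsigma_1\ge\varsigma_2\ge\cdots$. For every $\bar x$ and $t>0$, therefore,
\[
\Prob\big(|A^{k-1}w_0-\bar x|\le t\big)\le\prod_{i=1}^d\min\{1,t/\varsigma_i\}\le\prod_{i=1}^d(t/\varsigma_i)^{\min\{1,(s-i+1)_+\}} .
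\]
By Weyl's inequality, the product of the $j$ largest singular values of $A^{k-1}$ is at least $\phi_j^{k-1}$. Apply this for the integers $j$ adjacent to $s$, interpolate geometrically, and use $\Sigma_w>0$. The last display is then at most $M_1t^s\phi_s^{-k}$, where $M_1$ depends only on $A$, $\Sigma_w$ and $s$. Consequently, for a constant $M_2$ of the same kind,
\begin{equation}\label{falc}
\E\big(1+|A^{k-1}w_0-\bar x|\big)^{-s}\le\int_0^1\min\{1,M_1\phi_s^{-k}/y\}\,dy\le M_2\,k\,\phi_s^{-k}.
\end{equation}

\paragraph{Step 4: conclusion.}
Since $2\alpha=s(1-\alpha)$, H\"older's inequality gives, with $x_k$ as in \eqref{affine},
\[
\E_{w_0}\sum_Tp^\alpha Q^{1-\alpha}\le\Big(\E_{w_0}\sum_Tp\,(1+|x_k|)^2\Big)^{\alpha}\Big(\sum_TQ\,\E_{w_0}(1+|x_k|)^{-s}\Big)^{1-\alpha}.
\]
Insert \eqref{hell} and \eqref{falc}, and remove the conditioning. We find
\[
\E(1+|x_k|)^2\ \ge\ (M_2k)^{-\rho}\,\Lambda^k\,\big(\ee^{\bar c^2/2}N^{\rho}\big)^{-\lceil k/\ell\rceil}.
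\]
The right side does not depend on the design. As $N$ is polynomial in $\ell$, its exponential rate exceeds $\Lambda'$ for large $\ell$. This proves Theorem \ref{main}(a). \qed

\section{Co-design of control and scheduling}\label{sec5}

In this section we prove Theorem \ref{main}(b). Time is divided into frames of $n$ slots. In each frame the sensor uses its pattern of silence to convey a random number of bits without error. The controller acts on these bits when the frame ends.

\subsection{Signalling by silence}
A frame is divided into blocks of $\ell$ slots. For each block, the key provides a fresh uniform permutation of its slots. Expectations in this subsection are conditional on the plant noise, the attacker's seed, and everything that happened before the block or frame considered. The inputs and the packet contents during a frame will not depend on the outputs of that frame. Within a block, an informed attack is thus a function of the earlier pairs $(\nu_i,z_i)$ of that block.

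\begin{lem}\label{block}
Let $0<\beta<1$, and let the schedule in a block be uniform over the patterns with exactly $\beta\ell$ silent slots. Suppose that $f\ge0$ satisfies, for some $\mu\ge0$ and all $a$,
\[
\beta\,\omega_a(0)\sum_zP_a(z\mid0)f(0,z)+\bar\beta\,\omega_a(1)\sum_zP_a(z\mid1)f(1,z)\le\theta .
\]
Then $\E\prod_if(\nu_i,z_i)\le(\ell+1)\ee^{\mu\kappa}\theta^\ell$ under every informed $\kappa$-attack.
\end{lem}
\begin{proof}
By \eqref{budget}, $\prod_if(\nu_i,z_i)\le\ee^{\mu\kappa}X$ with $X=\prod_i\omega_{a_i}(\nu_i)f(\nu_i,z_i)$. Suppose that the slots were instead silent independently with probability $\beta$. Extend the attack arbitrarily to any new histories. Then $a_i$ is independent of $\nu_i$ given the past, so each factor of $X$ has conditional mean at most $\theta$, and $\E X\le\theta^\ell$. The actual law is this law conditioned on having $\beta\ell$ silent slots. That number is the mode of the binomial distribution, so it has probability at least $1/(\ell+1)$.
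\end{proof}

\begin{prop}\label{code}
Fix $s\in[1,d]$, $\kappa\ge0$ and $\theta'>\Gamma_s$. For all sufficiently large $n$ and every $\bar b\ge1$, there is a protocol for one frame with the following property. The sensor starts with any string of $\bar b$ bits. At the end the controller knows the first $b$ bits without error, both ends know $b\in\{0,\dots,\bar b\}$, and under every informed $\kappa$-attack
\[
\E\,2^{-\rho b}\le(\theta')^n+2^{-\rho\bar b}.
\]
\end{prop}
\begin{proof}
We may assume $\theta'<1$. Choose $\Gamma_s<\theta<\theta_1<\theta'$, and $\mu$ with $\max_{\mathcal K_\mu}G_s<\theta$. By Lemma \ref{lem1}(b), there are a rational $\beta$ and an $h$ with $H_s(\beta,h;\cdot)\le\theta$ on $\mathcal K_\mu$. Take $\gamma,t_0,t_1$ from Lemma \ref{lem1}(c). Choose $\ell$ such that $\beta\ell$ and $\gamma\ell$ are integers and
\begin{equation}\label{ell}
4(\ell+1)^3\ee^{\mu\kappa}\theta^\ell\le\theta_1^\ell .
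\end{equation}
Finally, choose $\epsilon>0$ with $\theta_1^{1/(1+\epsilon)}<\theta'$, and an integer $m\ge1$ with $2^{-\epsilon\rho m}\le\theta^{\ell^2}$.

\emph{The protocol.} Every packet contains the whole string. If one is delivered, then $b=\bar b$, and the sensor falls silent after completing the current block. Until then, the string is padded with zeros and sent in words of $m$ bits. Both ends keep a list of candidates for the current word, initially all $2^m$ words. In each block, every candidate is assigned a pattern, and all patterns are permuted by the key. The sensor follows the pattern of the true word. A candidate is kept if its pattern is silent in every slot reported idle. By \eqref{link}, the true word is always kept. When one candidate remains, the next word begins. Let $L$ and $L'$ be the list sizes before and after a block. The patterns are assigned in one of two ways.

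\emph{Long lists, $L\ge2^\ell$.} The candidates are spread as evenly as possible over the $\binom{\ell}{\beta\ell}\le L$ patterns with $\beta\ell$ silent slots. Suppose that nothing is delivered and $j$ slots are idle. We have
\[
\binom{\ell-j}{\beta\ell-j}\le h^{-(\beta\ell-j)}\bar h^{-\bar\beta\ell},\qquad \binom{\ell}{\beta\ell}\ge\frac{\beta^{-\beta\ell}\bar\beta^{-\bar\beta\ell}}{\ell+1},
\]
and therefore
\[
\frac{L'}L\le2\binom{\ell-j}{\beta\ell-j}\Big/\binom{\ell}{\beta\ell}\le2(\ell+1)\,\beta^{j}\Big(\frac\beta h\Big)^{\beta\ell-j}\Big(\frac{\bar\beta}{\bar h}\Big)^{\bar\beta\ell}.
\]
Apply Lemma \ref{block} with $f(0,\sI)=\beta^\rho$, $f(0,\sB)=(\beta/h)^\rho$, $f(1,\sB)=(\bar\beta/\bar h)^\rho$ and $f(1,\sD)=0$. Its hypothesis is exactly $H_s(\beta,h;\tau_a^\mu)\le\theta$. Since $\rho\le2$, \eqref{ell} gives
\begin{equation}\label{long}
\E\big[(L'/L)^\rho;\ \text{no delivery}\big]\le\theta_1^\ell .
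\end{equation}

\emph{Short lists, $2\le L<2^\ell$.} The list is split into parts of sizes $\lceil L/2\rceil$ and $\lfloor L/2\rfloor$. The parts receive two patterns whose silent sets are disjoint and of size $\gamma\ell$. This is possible because $\gamma\le\frac12$. One idle slot eliminates the wrong part. Apply Lemma \ref{block} with $\gamma$ in place of $\beta$, with $f(0,\sB)=t_0$, $f(1,\sB)=t_1$, and with $f=0$ otherwise. Since $t_0^\gamma t_1^{1-\gamma}\ge1$,
\begin{equation}\label{short}
\Prob(\text{all $\ell$ slots are busy})\le(\ell+1)\ee^{\mu\kappa}\theta^\ell .
\end{equation}

\emph{Counting bits.} Give each block a score. The score is $0$ if a packet has been delivered by the end of the block. Otherwise it is $(L'/L)^\rho$ for a long list, $\theta^\ell$ for a short list with an idle slot, and $1$ for a short list without one. By \eqref{ell}--\eqref{short}, each score has conditional mean at most $\theta_1^\ell$. The product $Y$ of the $\lfloor n/\ell\rfloor$ scores thus satisfies $\E Y\le\theta_1^{n-\ell}$.

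Suppose that nothing is delivered and $J$ words are completed, so that $b=\min\{mJ,\bar b\}$. For each word, the ratios $L'/L$ multiply to at least $2^{-m}$, and a short list is halved at most $\ell$ times. Hence
\[
Y\ge\big(2^{-\rho m}\theta^{\ell^2}\big)^{J+1}\ge2^{-(1+\epsilon)\rho m(J+1)} .
\]
With or without a delivery, it follows that $2^{-\rho b}\le2^{-\rho\bar b}+2^{\rho m}Y^{1/(1+\epsilon)}$. By Jensen's inequality, the last term has mean at most $2^{\rho m}\theta_1^{(n-\ell)/(1+\epsilon)}$. This is below $(\theta')^n$ for large $n$.
\end{proof}

\begin{rem}
In the setting of Corollary \ref{cor1}, no key is needed. Add all pairs $(r_a,q_{a'})$ as levels of zero energy. This leaves $\Gamma_s$ unchanged, and we may take $\mu=0$. With $m_\nu=\max_a\sum_zP_a(z\mid\nu)f(\nu,z)$, the hypothesis of Lemma \ref{block} becomes $\beta m_0+\bar\beta m_1\le\theta$. Every fixed pattern then gives $\E\prod_if\le(m_0^{\beta}m_1^{\bar\beta})^\ell\le\theta^\ell$, so the permutations can be omitted.
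\end{rem}

\subsection{Proof of Theorem \ref{main}(b)}

\paragraph{Step 1: constants.}
Split the state space into real $A$-invariant subspaces: the stable subspace, and one subspace $E_g$ for each distinct eigenvalue modulus $m_g\ge1$. Let $d_g=\dim E_g$, so that $\sum_gd_g=d$. A superscript $g$ denotes the component of a vector in $E_g$.

Choose $\epsilon>0$ with $\ee^{4\epsilon}\Lambda<\Lambda'$. Choose a finite grid in $[1,d]$ such that every $s\in[1,d]$ has a grid point $s'\ge s$ with $\phi_s^{2/s}\le\ee^{\epsilon}\phi_{s'}^{2/s'}$. Take $n$ so large that Proposition \ref{code} applies at every grid point $s'$ with $\theta'=\ee^\epsilon\Gamma_{s'}$, and that
\begin{equation}\label{nlarge}
\|A^n|_{E_g}\|\le\chi_g:=(\ee^\epsilon m_g)^n,\qquad 64d\,(\ee^{4\epsilon}\Lambda)^n\le\tfrac18(\Lambda')^n .
\end{equation}
Take $\bar b$ so large that the protocol of every grid point $s'$ satisfies
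\begin{equation}\label{bits}
\E\,2^{-2b/s'}\le2(\ee^\epsilon\Gamma_{s'})^n .
\end{equation}
Two further large constants, $K$ and $\underline R$, are fixed below.

\paragraph{Step 2: the design.}
The controller uses $u_k=-F\hat x_k$. It starts from $\hat x_0=0$ and propagates $\hat x_{k+1}=A\hat x_k+Bu_k$, with one correction at the end of each frame. The sensor knows the error $\eta_k=\hat x_k^s-\hat x_k$. Both ends keep radii $R_g\ge\underline R$, initially equal to $\underline R$.

At the start of frame $j$, write $\eta=\eta_{jn}$, and let $*$ be an index $g$ with the largest radius. Put
\begin{equation}\label{seff}
\zeta=\max\Big\{1,\max_g\frac{|\eta^g|}{R_g}\Big\},\qquad s=\sum_gd_g\Big(\frac{R_g}{R_*}\Big)^{1/K}\in[1,d].
\end{equation}
The number $s$ is a soft count of the modes whose uncertainty is nearly the largest. Both ends know it, and they run the protocol of its grid point $s'$.

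The first bit of the sensor's string says whether $\zeta>2$. If $\zeta\le2$, the other bits locate $\eta^*$ in the cube $[-2R_*,2R_*]^{d_*}$ by bisecting orthonormal coordinates of $E_*$ in turn. The first $b\ge1$ bits of the string then specify a box whose centre is within $4\sqrt d\,2^{-b/d_*}R_*$ of $\eta^*$. At the end of the frame there are three cases.
\begin{itemize}
\item[(i)] If $b=0$, set $\tilde\eta=0$ and $\tilde R_g=R_g$ for all $g$.
\item[(ii)] If $b\ge1$ and $\zeta>2$ is reported, set $\tilde\eta=0$ and $\tilde R_g=2R_g$ for all $g$.
\item[(iii)] Otherwise, let $\tilde\eta\in E_*$ be the centre of the box. Set $\tilde R_*=4\sqrt d\,2^{-b/d_*}R_*$, and $\tilde R_g=R_g$ for $g\ne*$.
\end{itemize}
The controller adds $A^n\tilde\eta$ to $\hat x_{(j+1)n}$. The new radii are $R_g'=\max\{\underline R,\chi_g\tilde R_g\}$. By \eqref{kf},
\begin{equation}\label{errrec}
\eta_{(j+1)n}=A^n(\eta-\tilde\eta)+\Xi_j,\qquad \Xi_j=\sum_{i=1}^nA^{n-i}\xi_{jn+i}.
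\end{equation}

\paragraph{Step 3: a Lyapunov function.}
With the values at the start of frame $j$, define
\[
V_j=S(R)\,\zeta^{2\bar b},\qquad S(R)=\Big(\sum_gd_gR_g^{1/K}\Big)^{2K}.
\]
Then $|\eta^g|^2\le V_j$ for all $g$. Define $\tilde\zeta$ like $\zeta$, but from $\eta-\tilde\eta$ and $\tilde R$. In cases (i), (ii) and (iii) we have $\tilde\zeta=\zeta$, $\tilde\zeta=\zeta/2$ and $\tilde\zeta\le\zeta\le2$, respectively. By \eqref{errrec}, the next value of $\zeta$ is at most $\tilde\zeta+\max_g|\Xi_j^g|/\underline R$. Since $\tilde\zeta\ge1$,
\begin{equation}\label{noise}
V_{j+1}\le N_j\,S(R')\,\tilde\zeta^{2\bar b},\qquad N_j=\Big(1+\max_g|\Xi^g_j|/\underline R\Big)^{2\bar b}.
\end{equation}
The $\Xi_j$ are independent Gaussian vectors with bounded covariances. Choose $\underline R$ so large that $\E N_j\le2$ for all $j$.

The floor $\underline R$ can change a radius only in case (iii), and only if $R_*\le2^{\bar b}\underline R$. As $R_*$ is the largest radius, $S(R')\tilde\zeta^{2\bar b}$ is then at most a constant $M_3$.

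Suppose now that $R'_g=\chi_g\tilde R_g$ for all $g$. The numbers $D_g=\log(R_g'/R_g)$ are bounded in modulus by a constant $D$ that does not depend on $K$. Choose $K\ge D^2/\log2$. The weights $p_g=d_g(R_g/R_*)^{1/K}/s$ sum to one, so Hoeffding's lemma gives
\[
\frac{S(R')}{S(R)}=\Big(\sum_gp_g\ee^{D_g/K}\Big)^{2K}\le\exp\Big(2\sum_gp_gD_g+\frac{D^2}K\Big)\le2\prod_g\chi_g^{2p_g}\prod_g\Big(\frac{\tilde R_g}{R_g}\Big)^{2p_g}.
\]
Each eigenvalue belonging to $E_g$ carries the weight $p_g/d_g\le1/s$, and these weights sum to one. Under these constraints, $\sum_gp_g\log m_g$ is largest when the weight is placed on the largest eigenvalues first. It is therefore at most $\frac1s\log\phi_s$, and
\[
\prod_g\chi_g^{2p_g}\le\ee^{2\epsilon n}\phi_s^{2n/s}.
\]
Next consider $(\tilde\zeta/\zeta)^{2\bar b}\prod_g(\tilde R_g/R_g)^{2p_g}$. It equals $1$ in case (i) and $4\cdot2^{-2\bar b}$ in case (ii). In case (iii) it is at most $16d\,2^{-2b/s}$, because $p_*/d_*=1/s$. The last bound holds in all three cases. With \eqref{noise} we obtain, whether or not the floor is active,
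\begin{equation}\label{drift}
V_{j+1}\le N_j\Big(32d\,\ee^{2\epsilon n}\phi_s^{2n/s}\,2^{-2b/s}\,V_j+M_3\Big).
\end{equation}

\paragraph{Step 4: the moment bound.}
Let $\bar V_j$ be the conditional mean of $V_j$ given the whole plant noise. We have $2^{-2b/s}\le2^{-2b/s'}$ and $\phi_s^{2/s}\Gamma_{s'}\le\ee^\epsilon\Lambda$. The bound \eqref{bits} holds conditionally on the plant noise and the past. Hence \eqref{nlarge} and \eqref{drift} give
\begin{equation}\label{rec}
\bar V_{j+1}\le N_j\Big(\tfrac14(\Lambda')^n\,\bar V_j+M_3\Big),
\end{equation}
even with $\frac18$ in place of $\frac14$. Iterate \eqref{rec} and take expectations. The variables $V_0,N_0,N_1,\dots$ are independent, and $\E V_0<\infty$. Therefore
\[
\E V_j\le\Big(\frac{(\Lambda')^n}2\Big)^j\E V_0+2M_3\sum_{i<j}\Big(\frac{(\Lambda')^n}2\Big)^i\le M_4\big(1+(\Lambda')^{jn}\big).
\]
The stable component of $\eta_k$ is never corrected and has a bounded second moment. Within a frame, $\eta_k$ evolves linearly for fewer than $n$ steps. Since $x_k-\hat x_k^s$ also has a bounded second moment, $\E|x_k-\hat x_k|^2\le M_5(1+(\Lambda')^k)$. Finally,
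\begin{equation}\label{closed}
x_{k+1}=(A-BF)x_k+BF(x_k-\hat x_k)+w_k ,
\end{equation}
and $A-BF$ is stable. Minkowski's inequality gives the bound for $x_k$, and hence for $u_k$. None of the constants depends on which $\kappa$-attack is used.

\paragraph{Step 5: missed detections.}
Suppose that a lost packet is reported as idle with probability $p_m$. We extend the protocol as follows. If the true word is eliminated, the sensor stays silent for the rest of the frame. If the list becomes empty, the frame yields no further words. Both ends still know the decoded string, right or wrong, and they apply (i)--(iii) to it.

The probability of a frame history without a miss is at most its probability in the ideal model. Such frames therefore obey the bounds of Step 4. A miss occurs in a frame with conditional probability at most $np_m$. Whatever is then decoded, $2^{-\bar b}\le\tilde R_g/R_g\le4\sqrt d$ and $|\tilde\eta|\le2\sqrt d\,R_*$. So \eqref{noise} gives $V_{j+1}\le M_6N_jV_j$ for a constant $M_6$. Thus \eqref{rec} still holds if $M_6np_m\le\frac18(\Lambda')^n$. This completes the proof of Theorem \ref{main}(b). \qed

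\section{Numerical examples}\label{sec6}

All figures below are evaluations of the formulas of Section \ref{sec3}.

\emph{The plant of \cite{lu2021}.} Its eigenvalues are $1.2$ and $1$, so $\phi_s=1.2$ on $[1,2]$. Against an unlimited attacker, the threshold for controller scheduling is $\lambda_a=1-1/1.44\approx0.306$. In Corollary \ref{cor1}, $\Theta_s$ is nondecreasing in $s$. Indeed, at $\tau=(1-r,r,q)$, the quantity $H_s^{1/\rho}$ is the power mean of order $\rho$ of a random variable that does not depend on $s$. So only $s=1$ matters for this plant. Let the attacker destroy every packet, so that $q=1$. The condition $1.2<\Theta_1$ becomes
\[
r<\Big(\frac{17-\sqrt{33}}{16}\Big)^3\approx0.348 .
\]
The plant can thus be stabilized with no deliveries at all, even if a third of the silent slots look busy.

\emph{Non-integer $s$ is needed.} Take $r=0$ and $q=1/16$, so that $\Theta_s=1+4^s$. A plant with eigenvalues $4.95$ and $3.4$ passes both integer tests, since $4.95<5$ and $16.83<17$. Yet it cannot be stabilized, because $\phi_{3/2}\approx9.13>9$.

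More generally, for $q<1$ the function $\log(1+q^{-s/2})$ is increasing and strictly convex. Its tangent at any $s_0\in(1,2)$ is positive at $s=0$. On $[1,2]$ this tangent therefore equals $\log\phi_s$ for a plant with $\sigma_1>\sigma_2>1$. A slight increase of $\sigma_1$ violates \eqref{simple} only near $s_0$. Hence no finite subset of the inequalities \eqref{simple} describes the stabilizable plants.

\emph{A duty-cycle attacker.} Take a scalar plant in Corollary \ref{cor3}, with $q=1/4$ and $\delta=1/2$. The threshold for controller scheduling is $|\sigma_1|=\sqrt2\approx1.414$. The choice $\beta=1/4$, $h=1/5$ in \eqref{duty} shows that sensor scheduling handles every $|\sigma_1|\le1.515$.

\section{Conclusions}\label{sec7}

We have determined the stabilization threshold of sensor-side scheduling under DoS attacks, for linear Gaussian plants of any dimension. The result assumes reliable acknowledgments, a receiver that does not miss transmissions and, in general, a shared key. Sensor-side scheduling can enlarge the stabilizable region only if silence can be told from loss, and \eqref{Lambda} measures the gain. Eavesdropping does not let the attacker move the threshold.

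Several questions remain open. We have not settled boundedness at $\Lambda=1$, the exact threshold for a fixed small burst allowance, or the threshold for receivers that often miss transmissions. Our design uses long frames and is not meant to minimize the quadratic cost inside the stabilizable region.

\appendix

\section{Proof of Lemma \ref{lem1}}\label{appA}

We use the following form of Sion's minimax theorem \cite{sion1958}. Let a continuous function on a product of two convex sets, one of them compact, be convex in the first variable and concave in the second. Then the infimum over the first variable and the supremum over the second commute.

(a) By H\"older's inequality, the expression in braces in \eqref{G}, raised to the power $\alpha$, equals
\[
\max_Q\Big\{\beta\big(\iota^\alpha Q(\sI)^{1-\alpha}+r^\alpha Q(\sB)^{1-\alpha}\big)+\bar\beta\,q^\alpha Q(\sB)^{1-\alpha}\Big\}.
\]
The function maximized is affine in $\beta$ and concave in $Q$. Exchange the minimum over $\beta$ with the maximum over $Q$, and evaluate at $\beta=1$ and $\beta=0$.

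(b) For $X,Y\ge0$ we have $\inf_h(Xh^{-\rho}+Y\bar h^{-\rho})=(X^\alpha+Y^\alpha)^{1/\alpha}$. This gives the first identity. The function $\beta^{1+\rho}h^{-\rho}$ is the perspective of a convex function, so $H_s$ is jointly convex in $(\beta,h)$. It is linear in $\tau$, and the minimax theorem gives the second identity.

(c) The expression in \eqref{G} is a sum of two power means of order $\alpha\ge\frac13$. It is therefore at least its value for $\alpha=\frac13$, which is
\[
\beta^3(\iota+r)+3\beta^2\bar\beta\,r^{2/3}q^{1/3}+3\beta\bar\beta^2r^{1/3}q^{2/3}+\bar\beta^3q .
\]
Use $\iota+r\ge q$ and the weighted arithmetic--geometric mean inequality. The display is at least $r^{t}q^{1-t}$, where $t=\beta(1-\beta^2)\in[0,\frac12]$. Hence $G_s\ge\min\{q,\sqrt{rq}\}$ on $\mathcal K_\mu$.

The projection of $\mathcal K_\mu$ onto the $(r,q)$-plane is thus disjoint from the closed convex set $\mathcal D=\{q\ge\theta,\ rq\ge\theta^2\}$. Separate them strictly by a linear form $b_0r+b_1q$ that is larger on $\mathcal D$. Its coefficients are nonnegative, since $\mathcal D$ is closed under increasing either coordinate. After scaling, the form is below $\theta$ on $\mathcal K_\mu$ and at least $\theta$ on $\mathcal D$. By increasing $b_0$ and $b_1$ slightly, we may take them positive and rational. The points $(\theta/y,\theta y)\in\mathcal D$ show that $b_0/y+b_1y\ge1$ for all $y\ge1$.

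If $b_0\le b_1$, take $\gamma=b_0/(b_0+b_1)$ and $t_0=t_1=b_0+b_1$, which is at least $1$ by the case $y=1$. If $b_0>b_1$, the choice $y=\sqrt{b_0/b_1}$ gives $2\sqrt{b_0b_1}\ge1$, and we take $\gamma=\frac12$, $t_0=2b_0$ and $t_1=2b_1$. In both cases $\gamma t_0=b_0$, $(1-\gamma)t_1=b_1$ and $t_0^\gamma t_1^{1-\gamma}\ge1$.

(d) If $r\ge q$, the minimum in \eqref{G} is at $\beta=0$. Otherwise put $D=q^\alpha-r^\alpha>0$ and $X=q^\alpha-\beta D$. The function minimized is convex, with derivative $(\beta^\rho\iota-DX^\rho)/\alpha$. The derivative is negative at $\beta=0$. At $\beta=1$ it equals $(\iota+r-q^\alpha r^{1-\alpha})/\alpha\ge0$. At its zero, $\beta=X(D/\iota)^{1/\rho}$, and so $q^\alpha=X(1+D^{1+1/\rho}\iota^{-1/\rho})$. The minimum is
\[
\beta DX^\rho+X^{1+\rho}=q^\alpha X^\rho=q\big(1+D^{1+1/\rho}\iota^{-1/\rho}\big)^{-\rho}.
\]
Raising this to the power $-1/\rho=-s/2$ gives the formula. \qed

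\section{Proof of Corollary \ref{cor2}}\label{appB}

By linear programming duality, $\log\bar q$ is the maximum of $\sum_a\pi(a)\log q_a$ over distributions $\pi$ with $\sum_a\pi(a)c_a(1)\le\delta$. Approximate a maximizer by a feasible rational distribution, and attack periodically with those frequencies. Since $c_a(0)\le c_a(1)$, this is a $\kappa$-attack for some $\kappa$.

Under controller scheduling, the schedule, the outputs and the inputs are independent of the plant noise until the first delivery. Nothing is delivered in the first $k$ slots with probability at least $\prod_{i<k}q_{a_i}$. Hence $\E|x_k|^2\ge\E|A^{k-1}w_0|^2\prod_{i<k}q_{a_i}$. The first factor is at least a constant times $|\sigma_1|^{2k}$, which gives the lower bound.

For the upper bound, transmit $\hat x_k^s$ in every slot and predict between deliveries. Then
\[
\hat x_k^s-\hat x_k=\sum_{i=0}^kA^i\xi_{k-i}\,\mathbf 1\{\text{no delivery in slots } k-i,\dots,k\}.
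\]
Fix $\mu$ and put $\theta=\max_a\omega_a(1)q_a$. Given the plant noise and the past, $\omega_{a_t}(1)\mathbf 1\{z_t\ne\sD\}$ has mean at most $\theta$. By \eqref{budget}, the indicator in the sum therefore has conditional mean at most $\ee^{\mu\kappa}\theta^{i+1}$. Choose $\mu$ with $|\sigma_1|^2\theta<\Lambda'$. Minkowski's inequality and \eqref{closed} give the upper bound.

If all $r_a=1$, every triple in $\mathcal K_\mu$ has $\iota=0$ and $r\ge q$. Lemma \ref{lem1}(d) gives $\Gamma_s=\bar q$ for all $s$. The maximum of $\phi_s^{2/s}$ is $|\sigma_1|^2$, so $\Lambda=\Lambda_c$. \qed

\end{document}
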